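# Counting Planning Rules: Topological Complexity of Heterogeneous Multirotor Swarms under Downwash

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many continuous rules a planner needs to steer $N$ multirotors between any two formations while every interaction force stays within its limit. This number, minus one, is the topological complexity TC of the feasible set, and it equals $2N-2$ without downwash. Under a geometric assumption on the wakes, we show that TC depends only on which vertical stacks of robots can be flown, and that downwash never increases it. We compute it exactly in two regimes: i) size-ordered swarms, whose forces may otherwise come from any heterogeneous deep set; and ii) two-type additive and arbitrary strongest-wake swarms in which every pair can be stacked. In the second regime $\mathrm{TC}=2(N-c)$, where $c$ is the least number of groups that can each be stacked in every order. A single rule suffices precisely when the flyable stacks are the substacks of one ordering of the swarm. The second upper bound comes from viewing the swarm as a non-separated algebraic variety and carrying out obstruction theory in $\mathbb A^1$-homotopy theory.

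## I. Introduction

Dense aerial swarms are limited by airflow as well as by collisions. A small multirotor can often pass above a large one, while the opposite maneuver would overwhelm its motors. Neural-Swarm2 [1] learns these forces with heterogeneous deep sets and bounds them during planning. Its planner first selects a class of trajectories by sampling and then optimizes within that class.

Such a selection cannot in general depend continuously on the start and goal. Farber's topological complexity [2] counts the cases that any planner must distinguish, including a planner assembled from Lipschitz networks. For collision avoidance in space, $2N-1$ cases are necessary and sufficient [3]. Downwash adds constraints that are asymmetric and involve many robots at once. To our knowledge, their effect on this count has not been considered.

In this paper, we show that these constraints can only lower the count, sometimes to one. On the modeling side, we reduce the feasible set to a finite list of vertical stacks (Theorem 1). When larger robots cannot overfly smaller ones and one robot of each type can be stacked, TC is an explicit sum over the types, whatever other many-body effects the network has learned (Theorem 4).

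On the planning side, the harder case is that of types that can overfly each other. There we express TC through a packing number (Theorem 11). The main tool is a general bound on Lusternik–Schnirelmann category (Theorem 8). Together, the results cover every additive swarm of small and large robots in which wake and tolerance grow with size (Corollary 12).

## II. Related Work

Downwash has been represented in planning by ellipsoids [4], by asymmetric cylinders [5], and by learned forces [1]. These works solve individual planning instances and do not study the topology of the feasible set.

The closest exact result concerns identical disks in a planar strip [6], [7]. If $\kappa$ of $N$ disks fit across the strip and $N>\kappa\ge2$, Wawrykow [8] showed that $\mathrm{TC}=2(N-\lceil N/\kappa\rceil)$, with an upper bound that counts dimensions. Compared to [8], we treat: i) three-dimensional motion; ii) unequal robots; and iii) constraints that depend on vertical order. With two horizontal directions, groups of robots can circle each other, which weakens the dimension count. González and León-Medina [9] met this difficulty for no-$k$-equal manifolds. Dorpalen-Barry, Proudfoot and Wang [10] computed the cohomology of configurations whose heights are confined to a convex set.

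Several ideas in Section VI are borrowed. The non-separated model adapts Proudfoot's construction for hyperplane arrangements [11]. Cutting a stack at its running minima follows the wheel decomposition of Alpert and Manin [7]. Morel and Sawant [12] treat cohomologically trivial varieties as cells, and our tower of fibrations is modeled on homology completion towers [13]. We are not aware of an earlier use of these tools to bound category or TC.

## III. Problem Statement

We first describe the feasible set, then its combinatorial summary, and finally the quantity to be computed.

### A. Feasible Set of a Heterogeneous Swarm

Let $V=\{1,\dots,N\}$ be the robots. Robot $i$ has type $\mathcal I(i)\in\{1,\dots,K\}$, and there are $n_k\ge1$ robots of type $k$. Its position is $p_i=(u_i,z_i)\in\mathbb C\times J$, where $\mathbb C$ is the horizontal plane and $J$ is an open interval of heights. We work kinematically, with the force model of [1] at zero velocity:

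$$f^{(i)}=\rho_{\mathcal I(i)}\Big(\phi_{\rm env}(z_i)+\sum_{j\ne i}\phi_{\mathcal I(j)}(p_j-p_i)\Big).$$

All $\rho$ and $\phi$ are continuous. For positive safety distances and force limits, the feasible set is the open set

$$\mathcal F=\big\{p:\ \|p_i-p_j\|>r^{\mathcal I(i)\mathcal I(j)}\ \ (i\neq j),\quad \|f^{(i)}\|<f_{\max}^{\mathcal I(i)}\big\}.$$

### B. Stacking Rules

A *stack* $\mathbf s$ is a list of distinct robots, read from top to bottom. Deleting entries gives a *substack*. Let $H_{\mathbf s}$ be the set of height vectors, ordered as in $\mathbf s$, that are feasible when these robots fly alone on one vertical line.

**Assumption 1 (Wake geometry).** i) Each $\phi_k$ vanishes beyond some horizontal distance. ii) If $(u,z)\in\mathcal F$ and $\lambda\ge1$, then $(\lambda u,z)\in\mathcal F$. iii) Each $H_{\mathbf s}$ is convex, and it is nonempty when $\mathbf s$ is a single robot.

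We make this assumption throughout. A stack is *admissible* if $H_{\mathbf s}\neq\emptyset$, and the admissible stacks form the *stacking rule*. A set of robots is *stackable* if some ordering of it is admissible, and *free* if every ordering is. We write $c$ for the least number of free sets that partition $V$.

**Example 1 (Additive and strongest-wake rules).** Give each robot a wake $w_i>0$ and a tolerance $t_i>0$, both determined by its type. The *additive rule* admits a stack if $\sum_{j\text{ above }i}w_j<t_i$ for every $i$ in it. The *strongest-wake rule* uses the maximum in place of the sum.

Both arise under Assumption 1 when $J$ is long enough and $\phi_{\rm env}=0$. Let $\phi_k(u,z)=g(|u|)h(z)\,e_k\in\mathbb R^K$. Here $g$ is nonincreasing with compact support and $g(0)=1$, while $h\ge0$ vanishes for $z\le0$ and equals $1$ beyond the smallest safety distance. Decode $y\in\mathbb R^K$ by $\sum_k w_ky_k$ or by $\max_k w_k\min(y_k,1)$, with wakes indexed by type.

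### C. Counting Planning Rules

For a space $Y$, $\mathrm{TC}(Y)$ is the least $m$ such that $Y\times Y$ is covered by $m+1$ open sets, each with a continuous choice of a path from start to goal. The category $\mathrm{cat}(Y)$ is the least $m$ such that $Y$ is covered by $m+1$ open sets that contract in $Y$. We use these facts [2], [3], [14]:

- **(T1)** TC is a homotopy invariant, it vanishes exactly for contractible spaces, and $\mathrm{TC}\le2\,\mathrm{cat}$.
- **(T2)** For a manifold, the open cover may be replaced by a partition into Euclidean neighborhood retracts, such as locally closed semialgebraic sets.
- **(T3)** $\mathrm{TC}(Y)\ge\mathrm{zcl}(Y)$, the greatest length of a nonzero product of classes in $H^*(Y\times Y;\mathbb Q)$ that vanish on the diagonal. This length is superadditive on products and does not increase on passing to a homotopy retract. It equals $2n-2$ for $n$ distinct points in $\mathbb R^3$, and $2n-3$ for $n\ge2$ distinct points in $\mathbb C$.

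Our goal is to compute $\mathrm{TC}(\mathcal F)$.

## IV. From Learned Forces to Stacking Rules

### A. Homotopy Type of the Feasible Set

In a configuration of distinct points of $\mathbb C\times\mathbb R$, the robots at one horizontal position form a stack, which we call a *column*. For $B\subseteq V$, let $X(B)$ be the space of configurations of $B$ whose columns are all admissible. Put $X=X(V)$.

We repeatedly use the following *selection principle*. Suppose each point of a metric space is assigned a nonempty convex subset of $\mathbb R^m$, and every element of that subset also belongs to the subsets of all nearby points. Then a partition of unity gives a continuous selection.

**Theorem 1.** *Substacks of admissible stacks are admissible, $X$ is open in $\mathbb C^N\times\mathbb R^N$, and $\mathcal F\hookrightarrow X$ is a homotopy equivalence.*

*Proof.* Let $\mathcal F_\infty$ be the open set of $(u,z)$ such that $(\lambda u,z)\in\mathcal F$ for some $\lambda\ge1$. By i) and ii), it consists of the configurations in which each column is feasible by itself. Any admissible stack occurs as a column in $\mathcal F_\infty$. Moving one robot slightly off this column stays in $\mathcal F_\infty$, which proves the first claim. Near any configuration, columns are substacks of its columns, so $X$ is open.

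By ii) and the selection principle, a suitable $\lambda$ can be chosen continuously on $\mathcal F_\infty$. Increasing the dilation factor from $1$ to $\lambda$ preserves both $\mathcal F_\infty$ and $\mathcal F$, and ends in $\mathcal F$. Hence $\mathcal F\hookrightarrow\mathcal F_\infty$ is a homotopy equivalence.

For $p=(u,z)\in X$, let $H(p)$ be the product of the sets $H_{\mathbf s}$ over the columns of $p$. It is nonempty and convex. A vector $\zeta$ lies in $H(p)$ exactly when $(u,\zeta)\in\mathcal F_\infty$ and $\zeta$ orders each column as $z$ does. This persists near $p$, so there is a continuous selection $\zeta(p)$. Moving $z$ linearly to $\zeta(p)$ preserves both $X$ and $\mathcal F_\infty$, and ends in $\mathcal F_\infty$. ∎

### B. Sub-Swarms and Unstacked Configurations

**Lemma 2.** *For any partition $B_1,\dots,B_m$ of $V$, the product $\prod_jX(B_j)$ is a homotopy retract of $X$. Hence $\mathrm{TC}(X)\ge\sum_j\mathrm{zcl}\,X(B_j)$, and in particular $\mathrm{TC}(X)\ge2(N-c)$.*

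*Proof.* Choose embeddings $h_j:\mathbb C\to\mathbb C$ with disjoint images, each homotopic to the identity through embeddings. Applying $h_j$ to the horizontal positions of $B_j$ gives a homotopy section of the forgetful map $X\to\prod_jX(B_j)$. If $B$ is free, then $X(B)$ is the space of $|B|$ distinct points in $\mathbb R^3$. Now apply (T3). ∎

**Lemma 3.** *Let $X_0\subseteq X$ be the set where all $u_i$ are distinct. If every pair is stackable, then $X_0\hookrightarrow X$ is null-homotopic and $X$ is simply connected.*

*Proof.* Let $a$ be the initial value of $\max_j|u_j|$. For $i=1,\dots,N$ in turn, move robot $i$ to height $0$ and each other robot to height $1$ or $-1$, so that its order with $i$ is admissible. Then move $u_i$ in a straight line to $a+i$. Only admissible pairs occur as nontrivial columns, and each move ends in $X_0$. Finally, translate by $-a$ to reach a fixed configuration.

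The set $X_0$ is connected, and its complement is a finite union of submanifolds of codimension two. Thus $X$ is connected and $\pi_1X_0\to\pi_1X$ is onto. ∎

## V. Size-Ordered Swarms

### A. An Optimal Planner

**Definition 1 (Size-ordered swarm).** A swarm is *size-ordered* if: i) no admissible stack has a robot above one of smaller type; and ii) the stack with one robot of each type, in increasing order from the top, is admissible.

For two types, this says that a small robot may fly above a large one but not the reverse. Let $\kappa_k\le n_k$ be the largest number of type-$k$ robots in an admissible stack, and set

$$T(n,\kappa)=\begin{cases}2n-3,&\kappa=1<n,\\ 2\big(n-\lceil n/\kappa\rceil\big),&\text{otherwise.}\end{cases}$$

**Theorem 4.** *A size-ordered swarm has $\mathrm{TC}(\mathcal F)=\sum_{k=1}^KT(n_k,\kappa_k)$.*

*Proof.* Call type $k$ *flat* if $\kappa_k=1<n_k$. The space of a flat type is homotopy equivalent to that of $n_k$ distinct points in $\mathbb C$. By permutation invariance, any other type splits into $\lceil n_k/\kappa_k\rceil$ free sets. Lemma 2 gives the lower bound.

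For the upper bound, we assign to $p\in X$ a unit vector $v_k(p)\in\mathbb C$ and a partition $\Pi_k(p)$ of each type.

- For a flat type, $v_k$ points horizontally from its first robot to its second, and $\Pi_k$ groups the robots with equal $\operatorname{Re}(\bar v_ku_i)$. Thus $|\Pi_k|\ge2$.
- Otherwise $v_k=1$, and $\Pi_k$ groups the robots with equal $u_i$. Thus $|\Pi_k|\ge\lceil n_k/\kappa_k\rceil$.

The *label* of $(p,q)\in X\times X$ consists of all $\Pi_k(p)$, all $\Pi_k(q)$, and the set $A$ of flat types with $v_k(q)=-v_k(p)$. Its *level* is

$$|A|+\sum_k\big(2n_k-|\Pi_k(p)|-|\Pi_k(q)|\big),$$

an integer between $0$ and $\sum_kT(n_k,\kappa_k)$. In a limit, the partitions can only coarsen and $A$ can only grow. So each level set is locally closed and semialgebraic, and the label is locally constant on it. By (T2), it suffices to plan continuously for a fixed label. We apply three steps to both $p$ and $q$.

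First, move each robot $i$ of type $k$ horizontally by $\varepsilon\cdot i\cdot v_k$, where $i$ is its index. For small $\varepsilon>0$, this stays in $X$, preserves $v_k$, and makes every $\Pi_k$ discrete. Since the label is fixed, the selection principle gives a continuous choice of $\varepsilon$.

Second, move the heights of type $k$ linearly to $-k$. Each column contains at most one robot of each type, in increasing order by i), so its order is preserved.

Third, apply to type $k$ the homotopy from the identity to $h_k$ from Lemma 2. Every column that arises is a substack of a stack as in ii), so the motion is feasible.

The types now occupy disjoint regions. It remains to plan for each type alone and transport the path by $h_k$. For a type that is not flat, both endpoints are unstacked, and Lemma 3 supplies the path.

For a flat type, let $\ell_i$ be the place of robot $i$ in the order along $v_k$, which is locally constant. At both endpoints, move $u_i$ linearly to $\ell_iv_k$. Rotate from $v_k(p)$ to $v_k(q)$ through the angle in $(-\pi,\pi]$, which is continuous because $A$ is fixed. Finally, follow $v_k(q)$ times a fixed collision-free planar path between the two orderings. ∎

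Thus the complexity is fixed by tests on pairs, on single-type stacks, and on one mixed stack. No other output of the network affects it.

### B. Extreme Values

**Corollary 5.** *A single continuous rule plans on all of $\mathcal F$ if and only if the admissible stacks are exactly the substacks of one ordering of $V$.*

*Proof.* Sufficiency is Theorem 4 with each robot regarded as its own type. Conversely, if $X$ is contractible, so is every $X(B)$ by Lemma 2. Suppose $B$ is a minimal set that does not have exactly one admissible ordering. If it has two, they differ on some pair, so $|B|=2$ and $X(B)\simeq S^2$. If it has none, $X(B)$ projects onto $\mathbb C^B$ minus the diagonal line with nonempty convex fibers. The selection principle then gives $X(B)\simeq S^{2|B|-3}$. Both cases are impossible. ∎

**Theorem 6.** *Every swarm has $\mathrm{TC}(\mathcal F)\le2N-2$. If some pair is not stackable, then $\mathrm{TC}(\mathcal F)\le2N-3$. The latter bound is attained when $K=2$ and robots of different types are not stackable.*

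*Proof.* Run the planner of Theorem 4 with the whole swarm treated as one flat type. Take $v=1$ in general, or let an unstackable pair define $v$. The first step lands in $X_0$, where the remaining steps are feasible. The levels are at most $2N-2$ and $2N-3$, respectively.

For the last claim, let $\alpha_{ij}$ be the pullback of a generator under the direction map to $S^2$ if $\{i,j\}$ is stackable, and under the horizontal direction map to $S^1$ otherwise. Put $\bar\alpha_{ij}=\alpha_{ij}\otimes1-1\otimes\alpha_{ij}$. Adding robots to a set $B$ one at a time, we build families $Z,Z'\to X(B)$, parametrized by products of spheres, such that:

- some product of $2|B|-3$ classes $\bar\alpha_{ij}$ is nonzero on the fundamental class of $Z\times Z'$;
- the latest robot of each type is alone in its column throughout one of the two families.

Begin with one robot of each type, circling each other in $Z=S^1$ and stationary in $Z'$.

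To add robot $i$, let $j$ be the latest robot of its type, and suppose without loss of generality that $j$ is alone in $Z'$. Let $o\in B$ have the other type. In $Z$, let $i$ travel on a large horizontal circle around all robots. In $Z'$, let it travel around $j$ on a small 2-sphere if $\{i,j\}$ is stackable, and hence free, or on a small horizontal circle otherwise.

On the two new factors, with generators $g$ and $g'$, the class $\bar\alpha_{io}$ restricts to $\pm g$, and $\bar\alpha_{ij}$ restricts to $\pm g'$ plus a multiple of $g$. Their product is $\pm gg'$, so the first property persists. The second persists because $i$ is alone in $Z$ and shares a column only with $j$ in $Z'$. Now apply (T3). ∎

## VI. Swarms with Mutual Overflight

When different types can overfly each other, a column may be admissible without being free, and counting columns no longer matches Lemma 2. We instead cut columns into free pieces. The positions of the pieces form hyperplane complements, and we show that these contribute nothing to the category.

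### A. Sensitivity Rankings

**Definition 2 (Ranking).** A *ranking* is a function $\delta:V\to\mathbb R$ such that the robots of an admissible stack form a free set whenever its bottom robot minimizes $\delta$ in the stack. A rule is *pairwise* if a stack is admissible whenever its two-robot substacks are.

**Example 2 (Rankings for Example 1).** For the additive rule, take $\delta_i=w_i+t_i$. If the bottom robot minimizes $\delta$, the total wake is less than every $\delta_j$ in the stack, so all orderings are admissible.

The strongest-wake rule is pairwise. Increase the wakes slightly, leaving the rule unchanged, so that no wake equals a tolerance. Take $\delta_i=\max(w_i,t_i)$. If the bottom robot $i$ minimizes $\delta$, every other robot $j$ in the stack has $w_j<t_i\le\delta_i\le\delta_j$. Hence $t_j=\delta_j\ge\delta_i$. Since $\delta_i$ is at least every wake in the stack, all orderings are again admissible.

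### B. A Category Bound from $\mathbb A^1$-Homotopy Theory

We use Nisnevich sheaves of spaces and of spectra on smooth complex varieties. All fibers, quotients and colimits are homotopical. A sheaf of spectra $E$ is *$n$-connective* if its stalks have no homotopy below degree $n$. It is *local* if $E(U)\simeq E(U\times\mathbb A^1)$ for all $U$.

Let $L$ be the localization functor, which is exact and compatible with smash products. A pointed sheaf $Y$ is *stably $n$-connective* if $L\Sigma^\infty Y$ is $n$-connective. We need four published results.

- **(M1)** $L$ preserves $n$-connectivity [15, Thm. 6.1.8]. In particular, stable connectivities add under smash products.
- **(M2)** If $E$ is local and $n$-connective, so is $\underline{\mathrm{Hom}}(\mathbb G_m,E)$, where $\mathbb G_m=\mathbb A^1\setminus0$ is pointed at $1$ [16, Lemma 4.3.11].
- **(M3)** If $Z\subset Y$ is a closed embedding of smooth varieties with trivial normal bundle of rank $d$, then $Y/(Y\setminus Z)$ is $\mathbb A^1$-equivalent to $S^d\wedge\mathbb G_m^{\wedge d}\wedge Z_+$ [17, §3, Thm. 2.23].
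- **(M4)** Taking complex points extends to a functor $|\cdot|$ from sheaves to spaces that preserves colimits and finite products [18]. Its right adjoint is $RQ(U)=\mathrm{Map}(U(\mathbb C),Q)$.

By Zariski excision, (M3) also holds for a non-separated $Y$ if $Z$ lies in a separated open subset.

Write $\operatorname{hd}Y\le b$ if $[\Sigma^\infty Y_+,E]=0$ for every local $(b+1)$-connective $E$.

**Lemma 7.** *In the setting of (M3),*

$$\operatorname{hd}Y\le\max\{\operatorname{hd}(Y\setminus Z),\ d+\operatorname{hd}Z\}.$$

*The complement of finitely many hyperplanes in an affine space has $\operatorname{hd}\le0$.*

*Proof.* By (M2) and (M3), all maps from $\Sigma^\infty(Y/(Y\setminus Z))$ to a local $(b+1)$-connective $E$ vanish when $d+\operatorname{hd}Z\le b$. The long exact sequence of the pair gives the stated inequality, and also

$$\operatorname{hd}(Y\setminus Z)\le\max\{\operatorname{hd}Y,\ d-1+\operatorname{hd}Z\}.$$

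Affine spaces have $\operatorname{hd}\le0$, because $E(\mathbb A^m)\simeq E(\operatorname{Spec}\mathbb C)$ is a stalk of $E$. Remove hyperplanes one at a time, using the second inequality with $d=1$. Each removed set is itself a complement of fewer hyperplanes, so induction applies. ∎

**Theorem 8.** *Let $Y$ be a stably 1-connective pointed sheaf with $\operatorname{hd}Y\le b$, where $b\ge1$. If $|Y|$ has the homotopy type of a simply connected finite-dimensional complex, then $\mathrm{cat}\,|Y|\le b$.*

*Proof.* Put $n=b+1\ge2$. Let $W\to Y^n$ be the fat wedge, that is, the colimit of the products in which at least one factor is replaced by the base point. By (M4), $|W|$ is the fat wedge of $|Y|$. By Whitehead's characterization of category [19], it suffices to lift the diagonal $|Y|\to|Y|^n$ to $|W|$ up to homotopy.

Call a map $W\to P$ *good* if $P/W$ is stably $n$-connective. The map $W\to Y^n$ is good, since its quotient is $Y^{\wedge n}$. Moreover, $Y^n$ splits stably into smash powers of $Y$. Hence $W$, and the target of every good map, is stably 1-connective.

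For a good map, put $C=L\Sigma^\infty(P/W)$. Let $P'$ be the fiber of the canonical map $f:P\to\Omega^\infty C$. The null-homotopy of $f$ on $W$ gives a map $W\to P'$. Every map $Y\to P$ lifts to $P'$, because $[\Sigma^\infty Y_+,C]=0$.

*Step 1: $W\to P'$ is good.* Let $D=L\Sigma^\infty(P/P')$. The maps $P/W\to P/P'\to\Omega^\infty C$ induce $C\to D\to C$, with composite the identity. The fiber of $C\to D$ is $L\Sigma^\infty(P'/W)$. It therefore suffices to show that $D$ is $n$-connective and that $D\to C$ is an isomorphism on $\pi_n$.

The graph of $f$ gives a factorization

$$\Sigma^\infty(P/P')\xrightarrow{\ \gamma\ }\Sigma^\infty P_+\wedge C\longrightarrow C.$$

On a stalk, $\gamma$ is the colimit over $x\in P$ of the maps $\Sigma^\infty\mathrm{cofib}(F_x\to *)\to C$, where $F_x$ is the space of paths from $f(x)$ to the base point. Each of these is equivalent to the evaluation map $\Sigma^\infty\Sigma\Omega(\Omega^\infty C)\to C$. Since $n\ge2$, the Hurewicz theorem shows that this is a map of $n$-connective spectra and an isomorphism on $\pi_n$.

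Colimits preserve this property, so $\gamma$ has it. So does $L\gamma$, by (M1) applied to the two spectra and to their $(n+1)$-connective covers. The second map in the factorization has fiber $\Sigma^\infty P\wedge C$, whose localization is $(n+1)$-connective. This proves Step 1.

*Step 2: lifting the diagonal.* The spaces $|W|$ and $|Y|^n$ are simply connected. Hence $|W|\to|Y|^n$ has a Moore–Postnikov tower of principal fibrations [20, Thm. 4.71]:

$$|W|\to\cdots\to Q_2\to Q_1=|Y|^n.$$

Here $Q_{j+1}$ is the fiber of a map $Q_j\to\Omega^\infty M_j$, for an Eilenberg–MacLane spectrum $M_j$. The map $|W|\to Q_{j+1}$ amounts to a null-homotopy of this map on $|W|$.

Set $P_1=Y^n$ and $P_{j+1}=P_j'$. All maps $W\to P_j$ are good by Step 1. We construct compatible maps $P_j\to RQ_j$ under $W$, starting from the unit of the adjunction.

Given the $j$th map, the null-homotopy on $W$ yields a map $\Sigma^\infty(P_j/W)\to RM_j$. The sheaf of spectra $RM_j$ is local because $\mathbb C$ is contractible, so this map factors through $C_j=L\Sigma^\infty(P_j/W)$. We obtain a square

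$$\begin{array}{ccc}P_j&\longrightarrow&\Omega^\infty C_j\\ \downarrow&&\downarrow\\ RQ_j&\longrightarrow&R\Omega^\infty M_j\end{array}$$

that respects the null-homotopies on $W$. Since $R$ preserves fibers, taking horizontal fibers gives $P_{j+1}\to RQ_{j+1}$ under $W$.

The diagonal of $Y$ lifts to every $P_j$, so the diagonal of $|Y|$ lifts to every $Q_j$. The connectivity of $|W|\to Q_j$ tends to infinity and $|Y|$ is finite-dimensional. Hence the diagonal lifts to $|W|$. ∎

### C. An Algebraic Model of the Swarm

For an ordering $\sigma$ of $V$, let $U_\sigma\subseteq\mathbb A^N$ consist of those $u$ for which each group of robots with equal $u_i$, ordered by $\sigma$, is admissible. It is the complement of finitely many linear subspaces. Glue $U_\sigma$ to $U_{\sigma'}$ along the open set where $u_i\ne u_j$ for all pairs that $\sigma$ and $\sigma'$ order differently.

The result is a smooth scheme $\mathcal X$, in general not separated. Its complex points are horizontal positions together with an admissible order on each column. For one free pair, $\mathcal X$ is $\mathbb A^1$ times the line with a doubled origin.

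**Lemma 9.** *We have $|\mathcal X|\simeq X$. If every pair is stackable, $\mathcal X$ is stably 1-connective.*

*Proof.* Cover $X$ by the open sets $X_\sigma$ on which all columns are ordered by $\sigma$. Each intersection of these sets projects onto the corresponding intersection of charts. The projection has convex fibers and a section with constant heights, so it is a homotopy equivalence. Both $X$ and $|\mathcal X|$ are the colimits of these intersections, which proves the first claim.

Let $O\subseteq\mathbb A^N$ be the open set where at most one pair of coordinates coincides. Its complement is a union of coincidence strata of codimension at least two. Adding them in order of codimension, (M3) and (M1) show that $\mathbb A^N/O$ is stably 2-connective. Hence $O$, with any base point, is stably 1-connective.

Choosing an admissible order for each pair embeds $O$ as an open subscheme of $\mathcal X$. Its complement is a union of strata with fixed columns, each of positive codimension and contained in a chart. The same argument makes $\mathcal X/O$, and hence $\mathcal X$, stably 1-connective. ∎

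**Lemma 10.** *Suppose the rule has a ranking $\delta$, and either $\delta$ takes at most two values or the rule is pairwise. Then $\operatorname{hd}\mathcal X\le N-c$.*

*Proof.* At a point of $\mathcal X$, let $m_i$ be the minimum of $\delta$ over robot $i$ and the robots beneath it. Cut each column into *pieces*, the maximal runs on which $m_i$ is constant, and call that constant the *rank* of the piece. The bottom robot of a piece has $\delta$ equal to the rank, and no robot in the piece has smaller $\delta$. So every piece is free, and the set $\beta$ of pieces, regarded as stacks, has $|\beta|\ge c$.

Let $Z_\beta$ be the set of points whose pieces are $\beta$. Such a point is determined by the horizontal positions of the pieces. Several pieces can share a position exactly when their ranks are distinct and their concatenation in increasing rank is admissible. Under either hypothesis, this is a condition on pairs of pieces.

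Thus $Z_\beta$ is $\mathbb A^{|\beta|}$ minus some hyperplanes on which two coordinates agree. It lies in the chart obtained by concatenating all pieces in order of rank. There it is open in a linear subspace of codimension $N-|\beta|\le N-c$, so its normal bundle is trivial.

Each point $x$ has a Zariski neighborhood in which all columns are substacks of columns of $x$. In this neighborhood, $m_i\ge m_i(x)$ for all $i$. If equality holds for all $i$, the pieces refine those of $x$. Now list the sets $Z_\beta$ in lexicographically decreasing order of $(\sum_im_i,|\beta|)$, a pair determined by $\beta$. Every initial union is then open, and its last member is closed in it. Lemma 7 completes the proof by induction along the list. ∎

### D. Exact Complexity

**Theorem 11.** *Suppose every pair is stackable and the hypotheses of Lemma 10 hold. Then*

$$\mathrm{cat}(\mathcal F)=N-c,\qquad\mathrm{TC}(\mathcal F)=2(N-c).$$

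*Among swarms whose pairs are all stackable, this covers: i) additive rules with at most two values of $w_i+t_i$; ii) strongest-wake rules with any number of types; and iii) all rules that ignore vertical order.*

*Proof.* If $c<N$, Lemmas 3, 9 and 10 verify the hypotheses of Theorem 8 with $b=N-c$. If $c=N$, the proof of Lemma 10 has a single stratum. No hyperplane is missing from it because all pairs are stackable, so $\mathcal X=\mathbb A^N$. In both cases, Lemma 2 and (T1) give

$$2(N-c)\le\mathrm{TC}(X)\le2\,\mathrm{cat}(X)\le2(N-c).$$

Theorem 1 transfers the result to $\mathcal F$. Example 2 supplies the rankings for i) and ii), and a constant function is a ranking for iii). ∎

## VII. Case Studies

### A. Small and Large Robots

**Corollary 12.** *Consider an additive swarm of two types, with wakes $w_1\le w_2$ and tolerances $t_1\le t_2$. Put $\kappa_k=\min(n_k,\lceil t_k/w_k\rceil)$. Then*

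$$\mathrm{TC}(\mathcal F)=\begin{cases}2N-3,&t_2\le w_1,\\ T(n_1,\kappa_1)+T(n_2,\kappa_2),&w_1<t_2\text{ and }t_1\le w_2,\\ 2(N-c),&w_2<t_1.\end{cases}$$

*Here a set is free exactly when its total wake is less than $w_k+t_k$ for each type $k$ that it contains.*

*Proof.* Mixed pairs are unstackable in the first case, the swarm is size-ordered in the second, and all pairs are free in the third. Apply Theorems 6, 4 and 11. The criterion for freeness follows by placing each robot at the bottom in turn. ∎

As an illustration, take 14 small and 2 large robots with wakes $(1,2)$ and tolerances $(\mu,2\mu)$. These values are not fitted to flight data. The complexity first falls and then rises as the force limits are relaxed.

| Tolerance $\mu$ | $(0,\tfrac12]$ | $(\tfrac12,1]$ | $(1,2]$ | $(2,3]$ | $(3,4]$ | $>17$ |
|---|---|---|---|---|---|---|
| $\mathrm{TC}(\mathcal F)$ | 29 | 26 | 16 | 20 | 22 | 30 |

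The distinction between free and stackable sets can change the answer by an amount linear in $N$. Take $4m$ robots of each of two types, with unit wakes and tolerances $2$ and $4$. The swarm fits into $2m$ columns, so counting columns would give $12m$. However, $c=3m$, and the true value is $10m$.

### B. Many Types

**Corollary 13.** *Computing TC from the wakes and tolerances of an additive swarm is strongly NP-hard.*

*Proof.* Take an instance of 3-Partition [21] with bin size $\Delta$ and integer items $\Delta/4<w_i<\Delta/2$. Set $t_i=\Delta+1-w_i$. Every pair is stackable, $w_i+t_i$ is constant, and $c$ is the least number of bins. Theorem 11 recovers $c$ from TC. ∎

**Example 3 (Need for the hypotheses).** Take the additive rule with wakes $(10,11,12)$ and tolerances $(11,12,13)$. Each pair has exactly one admissible order, and the triple has none. The proof of Corollary 5 gives $\mathcal F\simeq S^3$, whereas the formulas of Theorems 4 and 11 would give $\mathrm{TC}=0$. So neither condition ii) of Definition 1 nor the two-value condition for additive rules can simply be dropped.

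## VIII. Conclusion

We have shown that the number of rules needed for interaction-aware planning is governed by the vertical stacks a swarm can fly. Downwash never increases this number, and a strict order of overflight in which the whole swarm can be stacked reduces it to one. We found the exact value for all size-ordered swarms, for all monotone additive swarms of two sizes, and for strongest-wake and order-independent rules whose pairs are stackable.

The results are kinematic and assume a horizontally unbounded workspace. Assumption 1 would have to be checked for a given trained network. The planner in Theorem 4 is explicit, while the proof of Theorem 11 shows only that an optimal one exists. General additive swarms with three or more sizes remain unresolved.
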